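# COMPLETENESS OF CLIQUE TREE INEQUALITIES FOR TREE-LIKE TRAVELLING SALESMAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

Call a family of sets of cities *tree-like* if its incidence graph becomes a forest when cities lying in the same sets are identified. We prove that the linear program with all subtour elimination and clique tree inequalities gives the exact length of a shortest tour whenever the cost vector is a nonnegative combination of the cuts of a tree-like family. We deduce that a positively weighted tree-like family can induce a facet of the travelling salesman polytope, other than a trivial or subtour facet, only if it is a clique tree with equal weights. This proves, with arbitrary positive weights, the extension to articulation sets that Grötschel and Pulleyblank (1986) conjectured for their completeness theorem.

For general costs we show that all clique tree inequalities follow from one round of $\{0,\frac12\}$-cuts in a formulation of polynomial size. Conversely, combs whose teeth have at most four nodes simulate the $\{0,\frac12\}$-cuts of every 0/1 program. Hence computing a lower bound at least as good as the clique tree bound is polynomially equivalent to the same task for these combs.

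## 1. Introduction and notation

Grötschel and Pulleyblank (1986) introduced the clique tree inequalities and showed that they induce facets of the travelling salesman polytope. They also proved a converse, their Theorem 7.32: if every block of a connected graph is a clique and the graph is not a star, then its rank inequality induces a facet only if the graph is a clique tree. They suggested that this converse should remain true when the cliques are joined along articulation sets. They also asked whether the linear program over all clique tree inequalities, which they expected to give very good bounds, can be solved efficiently.

The converse says that certain inequalities are not facets. It does not say which facets imply them, so it leaves open whether the linear program is exact even for these 0/1 objective functions. Our main result, Theorem 4.2, shows that it is exact, that cutnodes may be replaced by sets of any size, and that the cliques may carry arbitrary nonnegative weights. The classification of facets, Theorem 5.3, is a consequence.

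The proof attaches one real variable to each incidence between a clique and a piece of it. Each clique imposes parity constraints and connectivity constraints on these variables. A solution yields a random tour, and a smallest obstruction to solvability yields a violated clique tree inequality. The parity constraints of the obstruction become the handles and its connectivity constraints become the teeth.

In §§6 and 7 we turn to arbitrary costs. We show that the problem of matching the clique tree bound in polynomial time is equivalent to its special case for small combs, and also to a question about general 0/1 programs (Theorem 7.3). We do not decide whether these equivalent problems can be solved in polynomial time.

Throughout, $K_n=[V,E]$ is the complete graph on $n\ge6$ nodes. For $W\subseteq V$, the sets $E(W)$ and $\delta(W)$ consist of the edges with two ends and with exactly one end in $W$, respectively. For $F\subseteq E$ we put $x(F)=\sum_{e\in F}x_e$ and write $\chi^F$ for the incidence vector of $F$. For disjoint $A,B\subseteq V$, the sum of $x$ over the edges between $A$ and $B$ is $x(A:B)$. A *tour* is a hamiltonian cycle, and $Q_T^n$ is the convex hull of the incidence vectors of tours. A facet is *trivial* if it is induced by some $x_e\ge0$.

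## 2. The clique tree relaxation

The *subtour polytope* consists of all $x\ge0$ that satisfy the degree equations $x(\delta(v))=2$ and the subtour elimination constraints

$$x(\delta(W))\ge2\qquad(\emptyset\ne W\subsetneq V).\tag{2.1}$$

The degree equations give $x(\delta(W))=2|W|-2x(E(W))$. In their presence we pass freely between inequalities written with cuts and inequalities written with the sets $E(W)$.

**DEFINITION 2.2.** A *clique tree* consists of a nonempty family of pairwise disjoint *handles* and a family of pairwise disjoint *teeth*, all subsets of $V$, such that

1. each tooth has a node lying in no handle;
2. each handle $H$ meets an odd number $k_H\ge3$ of teeth;
3. the intersection graph of the handles and teeth is a tree.

Its inequality is

$$\sum_{H}\bigl(x(\delta(H))-k_H-1\bigr)+\sum_T\bigl(x(\delta(T))-2\bigr)\ge0,\tag{2.3}$$

where $H$ runs over the handles and $T$ over the teeth.

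This is the cut form of inequality (2.17) of Grötschel and Pulleyblank (1986). They also count a single tooth as a clique tree, a case we have listed separately as (2.1). A *comb* is a clique tree with one handle. The *clique tree polytope* consists of the points of the subtour polytope that satisfy all inequalities (2.3). The minimum of $c^{\mathrm T}x$ over it is the *clique tree bound*.

The earlier exactness results closest to ours restrict the graph on which the salesman travels and use only simple cut conditions. See Cornuéjols, Naddef and Pulleyblank (1983) for Halin graphs, and Fonlupt and Naddef (1992) for the graphs on which cut constraints describe all spanning closed walks. For unweighted block graphs, Yan and Chang (1994) compute optimal path covers by a combinatorial algorithm. We shall use the following result on the strength of clique trees.

**THEOREM 2.4** (Goemans 1995). *If $x\ge0$ satisfies* (2.1), *then $\frac87x$ satisfies all inequalities* (2.3).

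Clique trees with a fixed number of handles and teeth can be separated in polynomial time (Carr 1997). For points with planar support, polynomial separation is known for a superclass of the combs (Letchford 2000) and for a superclass of the clique trees with a bounded number of handles (Cook, Espinoza and Goycoolea 2010). Fleischer, Letchford and Lodi (2006) separate, on the whole subtour polytope, a class that includes all combs with teeth of at most three nodes.

Finet and Drouin-Touchette (2026) proved that exact comb separation is NP-hard, even for teeth of two or four nodes. As they point out, this does not settle the question for larger classes. For that reason §7 considers arbitrary lower bounds that are at least as good as the linear programming bound.

## 3. Tree-like families and allowances

Let $\mathscr C$ be a family of nonempty proper subsets of $V$, called its *members*. Partition the union of the members into *atoms*, two nodes being in the same atom if they lie in exactly the same members. Let $\Phi$ be the bipartite graph that joins an atom $I$ to a member $S$ when $I\subseteq S$. To distinguish $\Phi$ from $K_n$, we speak of its *vertices* and *incidences*. The set of incidences at a vertex $v$ is $\Phi(v)$.

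**DEFINITION 3.1.** The family $\mathscr C$ is *tree-like* if $\Phi$ is a forest.

Two members of a tree-like family have at most one atom in common. The handles and teeth of a clique tree form a tree-like family. More generally, take a graph whose blocks are cliques and replace each cutnode by a set of mutually adjacent copies, which becomes an articulation set. The maximal cliques of the resulting graph form a tree-like family. Grötschel and Pulleyblank did not define their general clique structures formally, and this is how we understand the term.

Let $\mathscr C$ be tree-like. An *allowance* assigns a number $m_e\in\{0,1,2\}$ to each incidence, with sum at most 2 at each atom. The value $m_{IS}$ is the number of connections that $I$ may make to other atoms of $S$. For a member $S$ put

$$\varphi_S(m)=\begin{cases}1&\text{if the number of ones on }\Phi(S)\text{ is odd},\\2&\text{if }\Phi(S)\text{ has no ones and at least one two},\\0&\text{otherwise.}\end{cases}$$

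**LEMMA 3.2.** *For every allowance $m$ there is a tour $\tau$ such that*

$$|\tau\cap\delta(S)|\le\sum_{e\in\Phi(S)}(2-m_e)+\varphi_S(m)\qquad\text{for all }S\in\mathscr C.$$

PROOF. Cover the atoms of each member $S$ by paths as follows. Atoms with value 0 stand alone. Atoms with value 1 are paired, with at most one left over. Atoms with value 2 are inserted between the two atoms of a pair if there is a pair. Otherwise they form one path, which is appended to the atom with value 1 if there is such an atom. In each case the right-hand side above is twice the number of paths.

The union of these paths over all members has degree at most 2 at each atom. It has no cycle, because $\Phi$ is a forest and so a cycle would have to stay within one member. Replace each atom by a path through its nodes and extend the result to a tour. This tour crosses $\delta(S)$ at most twice for each path constructed for $S$. ∎

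For a finite set $F$, a vector $s\in[0,1]^F$ and $K\subseteq F$, let

$$\Delta(s,K)=\sum_{e\in K}(1-s_e)+\sum_{e\in F\setminus K}s_e.$$

This is the $\ell_1$-distance from $s$ to $\chi^K$. By Jeroslow (1975), $s$ is the vector of marginals of a random even subset of $F$ if and only if $\Delta(s,K)\ge1$ for every odd $K$. The next observation is a special case of the two-slice lemma of Barman, Liu, Draper and Recht (2013).

**LEMMA 3.3.** *If such a random even subset $X$ exists, it can be chosen so that either $X$ is never empty or $|X|\le2$ always.*

PROOF. Minimize the probability of $\emptyset$. Suppose that both $\emptyset$ and a set $Y$ with $|Y|\ge4$ have positive probability. Split $Y$ into two nonempty even sets, and move equal mass from $\emptyset$ and $Y$ to these two sets. The marginals do not change, which contradicts minimality. ∎

Given numbers with $0\le s_e\le\min(g_e,2-g_e)$, we say that a random $m_e\in\{0,1,2\}$ has *law* $(g_e,s_e)$ if

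$$\Pr[m_e=1]=s_e,\qquad \Pr[m_e=2]=\tfrac12(g_e-s_e).$$

Its mean is $g_e$. We take the unit interval as probability space, so that events can be subdivided freely.

**LEMMA 3.4.** *Let $v$ be a vertex of $\Phi$, let $F=\Phi(v)$, and let $0\le s_e\le\min(g_e,2-g_e)$ for $e\in F$.*

(a)* Suppose that $v$ is an atom, that $\sum_{e\in F}g_e=2$, and that*

$$\sum_{f\in F\setminus\{e\}}s_f-s_e\ge0\qquad(e\in F).\tag{A}$$

*Then there are random variables $m_e$ with laws $(g_e,s_e)$ whose sum never exceeds 2.*

(b) *Suppose that $v$ is a member $S$, that $\sigma\ge0$, and that*

$$\sum_{e\in F\setminus\{f\}}s_e+\sigma-g_f\ge0\qquad(f\in F),\tag{T}$$

$$\Delta(s,K)+\sigma-1\ge0\qquad(K\subseteq F,\ |K|\ge3\text{ odd}).\tag{P}$$

*Then there are random variables $m_e$ with laws $(g_e,s_e)$ such that $\mathbb E\,\varphi_S(m)\le\sigma$.*

PROOF. (a) Jeroslow's condition holds for $|K|=1$ by (A), and for $|K|\ge3$ because $\sum s_e\le2$. Take $X$ from Lemma 3.3. Its mean size is at most 2, so $|X|\le2$ in both alternatives of that lemma. Therefore

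$$\Pr[X=\emptyset]=1-\tfrac12\sum s_e=\sum\tfrac12(g_e-s_e).$$

Put $m_e=1$ when $e\in X$, and partition the event $X=\emptyset$ into the events $m_e=2$.

(b) Since $s_f\le g_f$, (T) shows that the inequality (P) also holds for $K=\{f\}$. Adjoin a new element $0$ to $F$. The values $s_0\in[0,1]$ for which $(s_0,s)$ satisfies Jeroslow's condition form an interval. This interval is nonempty, since we may choose the elements of $F$ independently and use $0$ to correct the parity. Its lower end is the largest of the numbers $0$ and $1-\Delta(s,K)$ with $K\subseteq F$ odd. We can therefore choose $s_0\le\sigma$.

Take $X\subseteq F\cup\{0\}$ from Lemma 3.3 and put $m_e=1$ when $e\in X\cap F$. The number of ones is odd with probability $s_0$, and it is zero only if $X=\emptyset$. If $X$ is never empty, place each event $m_e=2$ anywhere outside the event $m_e=1$. Then $\mathbb E\,\varphi_S=s_0\le\sigma$.

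Otherwise $|X|\le2$ always, and the event $A=\{X\ne\emptyset\}$ has probability $\frac12(s_0+\sum_F s_e)$. Let $\nu=\max_f\frac12(g_f+s_f)\le1$, and choose an event $B\supseteq A$ of probability $\max(\Pr A,\nu)$. There is room to place each event $m_e=2$ inside $B$ and outside the event $m_e=1$. Then (T) gives

$$\mathbb E\,\varphi_S\le s_0+2(\Pr B-\Pr A)=\max\Bigl(s_0,\ 2\nu-\sum_{e\in F}s_e\Bigr)\le\sigma.\qquad∎$$

The last lemma concerns linear systems on an arbitrary forest. For the sake of the induction we allow incidences with only one end. Each incidence $e$ has a variable $s_e$ confined to a nonempty compact interval, and the product of these intervals is called the *box*. Each vertex has finitely many constraints $L(s)\ge0$. Here $L$ is affine, involves only incidences at that vertex, and has coefficients in $\{0,1,-1\}$.

An *obstruction* is a subtree $\Psi$ together with one constraint $L_v$ for each of its vertices, such that

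- each incidence of $\Psi$ has coefficient $1$ at one end and $-1$ at the other, and
- $\sum_vL_v<0$ on the whole box.

**LEMMA 3.5.** *Suppose that, for each vertex and each nonempty closed subbox, the constraints of that vertex have a common solution in the subbox whenever each of them has a solution there. If the whole system has no solution in the box, then there is an obstruction.*

PROOF. We use induction on the number of vertices. Let $v$ have at most one neighbour. If some constraint of $v$ has no solution, take $\Psi=\{v\}$. Otherwise the constraints of $v$ have a common solution. If $v$ has no neighbour, delete it together with its incidences and apply induction.

Now let $e$ join $v$ to its neighbour. Apply the hypothesis to subboxes in which $s_e$ is fixed. It shows that the values of $s_e$ that extend to a solution at $v$ form a nonempty interval $J$, and that $J$ is the intersection of the intervals permitted by the single constraints of $v$. Delete $v$ and its other incidences, and confine $s_e$ to $J$. The remaining system has no solution, so it has an obstruction.

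This is also an obstruction for the original system, unless its sum involves $s_e$ and is maximized at an end $\theta$ of $J$ that differs from the corresponding end of the original interval. By symmetry, suppose that $s_e$ has coefficient 1 in the sum, so that $\theta$ is the upper end. Then some constraint of $v$ has maximum $\theta-s_e$ over the other variables of $v$. Adjoining $v$ with this constraint gives an obstruction. ∎

## 4. Clique trees are complete for tree-like families

For use in §5 we keep track of which clique trees are needed.

**DEFINITION 4.1.** A clique tree is *fitted* to $\mathscr C$ if each tooth is contained in a member, and each tooth $T$ has a node $t_T$ outside the handles such that, for distinct teeth $T$ and $T'$, every member containing $t_T$ is disjoint from every member containing $t_{T'}$.

**THEOREM 4.2.** *Let $\mathscr C$ be tree-like. Suppose that $x\ge0$ satisfies* (2.1), *and satisfies* (2.3) *for every clique tree fitted to $\mathscr C$. Then there is a point $\bar x\in Q_T^n$ with*

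$$\bar x(\delta(S))\le x(\delta(S))\qquad\text{for all }S\in\mathscr C.$$

Note that $x$ need not satisfy the degree equations.

PROOF. **1.** We first choose the means of the allowances. For an incidence $e=IS$ let

$$h_e=x(I:S\setminus I)+1-\tfrac12x(\delta(I)).$$

For a fixed atom $I$, the sets $S\setminus I$ with $S\supseteq I$ are pairwise disjoint, and $x(\delta(I))\ge2$. Hence any two or more of the numbers $h_e$ at $I$ have sum at most 2. We can therefore choose numbers $g_e\in[0,2]$ such that

$$g_e\ge\min(2,h_e)\quad\text{for every }e,\qquad\sum_{e\in\Phi(I)}g_e=2\quad\text{for every atom }I.$$

Put

$$u_e=\min(g_e,2-g_e),\qquad\sigma_S=x(\delta(S))-\sum_{e\in\Phi(S)}(2-g_e).$$

For $e=IS$ we have $2-h_e=x(I:V\setminus S)+1-\frac12x(\delta(I))\le x(I:V\setminus S)$. Thus $2-g_e\le x(I:V\setminus S)$, and so $\sigma_S\ge0$.

If $g_e\le1$, then $h_e\le g_e$. In this case every set $W$ with $I\subseteq W\subseteq S$ satisfies

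$$x(\delta(W\setminus I))=x(\delta(W))+2x(I:W\setminus I)-x(\delta(I))\le x(\delta(W))+2g_e-2.\tag{4.3}$$

**2.** Consider the system on the box $0\le s_e\le u_e$ that has the constraints (A) at each atom, and the constraints (T) and (P) with $\sigma=\sigma_S$ at each member $S$.

Suppose that it has a solution. Lemma 3.4 gives a distribution of $(m_e)_{e\in\Phi(v)}$ at every vertex $v$, and the distributions at the two ends of an incidence agree on that incidence. Root each component of $\Phi$ and sample away from the root, conditioning at each vertex on the incidence that leads to its parent. This produces a random allowance with all the prescribed local distributions. The tour given by Lemma 3.2 then satisfies

$$\mathbb E\,|\tau\cap\delta(S)|\le\sum_{e\in\Phi(S)}(2-g_e)+\sigma_S=x(\delta(S)),$$

and we take $\bar x=\mathbb E\,\chi^\tau$. From now on we assume that the system has no solution, and we derive a contradiction.

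**3.** We check the hypothesis of Lemma 3.5. Fix a vertex and a subbox in which each of its constraints has a solution. Start at the corner of the subbox where all coordinates are largest.

Suppose that the vertex is an atom and that this corner violates (A) for some $e$. Move along a segment towards a solution of that constraint until it holds with equality. At this point $s_e\ge s_f$ for all $f$, so all the constraints (A) hold.

Suppose that the vertex is a member $S$. The corner satisfies all the constraints (T), because their coefficients are nonnegative. If it violates (P) for some $K$, move in the same way to a point with $\Delta(s,K)=1-\sigma_S\le1$. Two distinct odd sets have distance at least 2, so all the constraints (P) hold at this point. Moreover $\sum s_e\ge|K|-1\ge2\ge g_f+s_f$, so all the constraints (T) hold as well.

**4.** By Lemma 3.5 there is an obstruction. Choose one, $\Psi$, with as few vertices as possible. Call an incidence *outer* if exactly one of its ends lies in $\Psi$. Set each outer variable to $u_e$ if its coefficient at that end is 1, and to 0 otherwise. The sum of the chosen constraints becomes a constant $D<0$.

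After this substitution, no single $L_v$ is nonnegative on the whole box. Otherwise the sum of the remaining constraints would be negative on the whole box. The components of $\Psi-v$ involve disjoint sets of variables, so one of them would be a smaller obstruction. This has two consequences.

(i) *No outer incidence has coefficient $-1$.* Setting such a variable to 0 in (A) or (P) gives a function that is nonnegative on the box, since $u_e\le1$ and $\sigma_S\ge0$.

(ii) *Every outer incidence $f$ at an atom of $\Psi$ has $u_f=g_f$.* Otherwise $u_f=2-g_f\ge g_e\ge u_e$, where $e$ is the incidence with coefficient $-1$ at that atom. The constraint (A) would again be nonnegative on the box.

Call a member of $\Psi$ a *T-member* or a *P-member* according to the type of its constraint. For a P-member $S$, write $K_S$ for its odd set. By (i), all incidences of $K_S$ belong to $\Psi$. Also by (i), the incidence with coefficient $-1$ at an atom of $\Psi$ belongs to $\Psi$. We call its other end the *owner* of the atom. Every further incidence of $\Psi$ at that atom lies in $K_S$ for some P-member $S$.

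For a T-member, the distinguished incidence $f$ in (T) has coefficient 0 and is therefore outer. We call its atom the *free atom* of the member. Since $\Phi$ is a forest, an atom contained in two members of $\Psi$ is a vertex of $\Psi$. Consequently the T-members are pairwise disjoint, and a free atom lies in no other member of $\Psi$.

**5.** We now estimate $D$. For each member $S$ of $\Psi$, obtain $S^\circ$ by deleting every atom $I$ for which $IS$ is outer, has coefficient 1, and satisfies $g_{IS}\le1$.

An outer incidence $e$ with coefficient 1 at $S$ contributes $u_e$ through the substitution and $-(2-g_e)$ through $\sigma_S$. The total is $2g_e-2$ if its atom is deleted, and 0 otherwise. The distinguished incidence of a T-member contributes $-g_f-(2-g_f)=-2$. Let $\Psi(S)$ be the set of incidences of $\Psi$ at $S$. By repeated use of (4.3), the constant term of $L_S$ after the substitution is at least

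$$x(\delta(S^\circ))-\sum_{e\in\Psi(S)}(2-g_e)+\begin{cases}-2&\text{for a T-member},\\|K_S|-1&\text{for a P-member.}\end{cases}$$

By (ii), the constant term at an atom $I$ is $2-\sum_{e\in\Psi(I)}g_e$. Add to it the terms $-(2-g_e)$, $e\in\Psi(I)$, from the preceding display. The result is $-2(|\Psi(I)|-1)$. By part 4, the numbers $|\Psi(I)|-1$ sum to $\sum|K_S|$. Hence

$$0>D\ge\sum_{\text{P-members}}\bigl(x(\delta(S^\circ))-|K_S|-1\bigr)+\sum_{\text{T-members}}\bigl(x(\delta(S^\circ))-2\bigr).\tag{4.4}$$

**6.** It remains to turn (4.4) into a clique tree. As teeth we take the sets $S^\circ$ of the T-members. Each contains its free atom, so by (2.1) the second sum in (4.4) is nonnegative. Thus there is at least one P-member.

Divide the P-members into the connected components of their intersection graph. For each component, take as a handle the union $H$ of its sets $S^\circ$. No atom of $\Psi$ was deleted in part 5, so the sets $S^\circ$ meet each other exactly as the sets $S$ do.

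Consider a component with $p$ members. Since $\Psi$ is a tree, we can order its members so that each one after the first meets the union of its predecessors in exactly one atom. Submodularity of the cut function and (2.1) give

$$x(\delta(H))\le\sum x(\delta(S^\circ))-2(p-1),\tag{4.5}$$

where the sum is over the component.

For an atom $I\subseteq H$ of $\Psi$, let $j_I$ be the number of members of the component that contain it. These atoms and members form a subtree of $\Psi$, so $\sum_I(j_I-1)=p-1$. If the owner of $I$ is a P-member, then $j_I-1$ incidences at $I$ lie in the sets $K_S$. If the owner is a T-member, then $j_I$ of them do. The atoms of the second kind correspond bijectively to the teeth that meet $H$, again because $\Psi$ is a tree. Therefore $\sum|K_S|=p-1+k_H$, that is,

$$k_H-1=\sum(|K_S|-1).\tag{4.6}$$

In particular $k_H$ is odd and at least 3. Together, (4.5) and (4.6) give

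$$x(\delta(H))-k_H-1\le\sum\bigl(x(\delta(S^\circ))-|K_S|-1\bigr).$$

The handles are pairwise disjoint, and so are the teeth. Each tooth contains its free atom, which meets no handle. The intersection graph arises from $\Psi$ by contraction, so it is a tree. We have therefore constructed a clique tree, and by (4.4) its inequality is violated by $x$.

Finally, choose $t_T$ in the free atom of each tooth $T$. The path in $\Phi$ between two free atoms passes through two T-members and at least one P-member. Two intersecting or equal members containing these atoms would give a path through at most two members. Hence the clique tree is fitted to $\mathscr C$, which contradicts the hypothesis on $x$. ∎

## 5. Tour lengths and facets

**THEOREM 5.1.** *Let $\mathscr C$ be tree-like, and let $c=\sum_{S\in\mathscr C}\alpha_S\chi^{\delta(S)}$ with $\alpha\ge0$. Then the length of a shortest tour equals the clique tree bound. This length is at most $\frac87$ times the minimum of $c^{\mathrm T}x$ over the subtour polytope.*

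PROOF. For the first claim, apply Theorem 4.2 to an optimal point of the clique tree polytope. For the second, let $x$ be optimal in the subtour polytope. By Theorem 2.4, we may apply Theorem 4.2 to $\frac87x$. ∎

Two sets $S,S'$ *cross* if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $V\setminus(S\cup S')$ are all nonempty. The *crossing components* of a family are the connected components of this relation. The following extension allows tree-like families to be nested inside one another to any depth. In particular it covers all laminar families.

**COROLLARY 5.2.** *Theorem* 5.1 *holds for every family in which each crossing component becomes tree-like after some of its members are replaced by their complements.*

PROOF. Both linear programming bounds are superadditive in $c$. It therefore suffices to show that the shortest tour length is additive over the crossing components.

Fix a node $r$, complement the members that contain it, and merge equal members. Choose a component $\mathscr C_1$ whose largest member is as small as possible, and let $U$ be its union. Suppose that a member of another component were contained in some $M\in\mathscr C_1$. By connectedness, all members of that component would be proper subsets of $M$, contrary to our choice. Hence a member outside $\mathscr C_1$ contains every member of $\mathscr C_1$ that it meets. It follows that it contains $U$ or is disjoint from $U$.

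Take an optimal tour for $\mathscr C_1$ and shortcut it to $U\cup\{r\}$. Deleting $r$ leaves a path through $U$. Take an optimal tour for the remaining members, shortcut all nodes of $U$ but one, and replace that node by this path. Shortcutting never increases the number of crossings of a cut, so the resulting tour is optimal for both parts. Induction completes the proof. ∎

We now prove the conjecture of Grötschel and Pulleyblank, with weights.

**THEOREM 5.3.** *Let $\mathscr C$ be a tree-like family whose members have at least two nodes, and let $\alpha_S>0$ for all $S\in\mathscr C$. Suppose that*

$$\sum_{S\in\mathscr C}\alpha_S\,x(E(S))\le a_0\tag{5.4}$$

*induces a facet of $Q_T^n$ that is neither trivial nor induced by a subtour elimination constraint. Then $\mathscr C$ is the family of handles and teeth of a clique tree, and all the weights $\alpha_S$ are equal.*

PROOF. Write (5.4) as $a^{\mathrm T}x\le a_0$. By Theorem 4.2 and linear programming duality, it is a combination of degree equations, nonnegativity constraints, subtour elimination constraints and inequalities of fitted clique trees. Each inequality with a positive multiplier is tight on the facet, and at least one of them is not tight on all of $Q_T^n$. By hypothesis this one belongs to a fitted clique tree $C$.

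Let $b$ be the sum of the vectors $\chi^{E(W)}$ over the handles and teeth $W$ of $C$. The degree equations define the affine hull of $Q_T^n$ (Grötschel and Padberg 1979). Hence there are $\rho>0$ and $\lambda\in\mathbb R^V$ such that

$$a_{uv}=\rho\,b_{uv}+\lambda_u+\lambda_v\qquad(uv\in E).$$

Let the nodes $t_T$ be as in Definition 4.1. If $v$ shares no member with $t_T$, then $a_{vt_T}=b_{vt_T}=0$, and so $\lambda_v+\lambda_{t_T}=0$. There are at least three nodes $t_T$, and no two of them share a member, so $\lambda$ vanishes on all of them. Every other node shares a member with at most one of them. Hence $\lambda=0$ and $a=\rho b$.

Because $\Phi$ is a forest, the maximal cliques of the support graph of $a$ are the maximal members of $\mathscr C$. Those of $b$ are the handles and teeth of $C$, so these two families coincide. Each maximal member $S$ thus contains two distinct atoms. An edge between them lies in no other member, which gives $\alpha_S=\rho$. The maximal members now account for all of $a$, so $\mathscr C$ has no other members. ∎

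**REMARK 5.5.** The forest condition cannot be dropped. On seven nodes, let $A=\{a_1,a_2,a_3\}$ and $B=\{b_1,b_2,b_3\}$, and call the seventh node $z$. The inequality

$$x(\delta(A))+x(\delta(B))+2x(\delta(\{a_1,b_1\}))+2x(\delta(\{a_2,b_2\}))+x(\delta(\{a_3,z,b_3\}))\ge18$$

induces a facet of $Q_T^7$ that is not a trivial, subtour or clique tree facet (Boyd and Cunningham 1991). If $B$ is replaced by its complement, the five sets become cliques, not all maximal, of a chordal graph. Thus it is not enough to assume that the sets are cliques of a chordal graph.

## 6. Clique trees and $\{0,\frac12\}$-cuts

We now allow arbitrary costs. A *0/1 system* is a finite system of linear equations and inequalities with integer data that includes the bounds $0\le y\le1$. A *slack form* is an affine function obtained by adding slacks of inequalities with nonnegative integer multipliers and slacks of equations with arbitrary integer multipliers.

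If a slack form $\ell$ has even coefficients and an odd constant term, then $\ell(y)\ge1$ holds for all 0/1 solutions. These inequalities are the *$\{0,\frac12\}$-cuts* of Caprara and Fischetti (1996). It suffices to use multipliers 0 and 1, since reducing the multipliers modulo 2 can only strengthen the cut. The *closure* of the system is the set of real solutions that satisfy all these cuts.

Over the subtour polytope, clique tree inequalities have unbounded Chvátal rank (Chvátal, Cook and Hartmann 1989). Nevertheless, one round of cuts suffices after adding variables. We adapt the orientation variables of Martin (1991). The idea of one parity argument per handle also underlies the inequalities of Cook, Espinoza and Goycoolea (2010).

Let $\Sigma_n$ have the variables $x_e$ and, for all ordered pairs $t\ne o$ and $u\ne v$ of nodes, the variables $w^{to}_{uv}$. Its constraints are the bounds, the degree equations, and

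$$w^{to}_{uv}+w^{to}_{vu}=x_{uv},\qquad\sum_{u\ne v}w^{to}_{uv}=\begin{cases}0&\text{if }v=t,\\2&\text{if }v=o,\\1&\text{otherwise.}\end{cases}$$

**THEOREM 6.1.** *The $x$-parts of the 0/1 solutions of $\Sigma_n$ are exactly the incidence vectors of tours. The $x$-part of every point in the closure of $\Sigma_n$ lies in the clique tree polytope.*

PROOF. Given a tour, define $w^{to}$ by directing both of its paths between $t$ and $o$ towards $o$. This gives a 0/1 solution.

Write $w(A\to B)$ for the sum of $w_{uv}$ over $u\in A$ and $v\in B$, and put $\varepsilon(W)=|W|-1-x(E(W))$. We write $\equiv$ for equality up to integer combinations of the equations. Summing the in-degree equations over $W$ gives

$$w^{to}(V\setminus W\to W)\equiv\begin{cases}\varepsilon(W)&\text{if }t\in W,\ o\notin W,\\\varepsilon(W)+1&\text{if }t,o\notin W.\end{cases}\tag{6.2}$$

Thus $\varepsilon(W)$ is a slack form for every nonempty proper $W$. In particular all solutions satisfy (2.1), and the 0/1 solutions give tours.

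Now fix a clique tree. For each tooth $T$ choose $t\in T$ outside the handles and $o\notin T$, and let $w^T=w^{to}$. For a handle $H$ that meets $T$, put $A=H\cap T$, $B=T\setminus H$ and $z_{HT}=w^T(V\setminus T\to A)$. By (6.2),

$$x(A:B)+2z_{HT}-1\equiv w^T(A\to B)+\varepsilon(A)+z_{HT},$$

which is a slack form. Sum over the teeth that meet $H$, and add the variables of the remaining edges of $\delta(H)$. This shows that $x(\delta(H))+2\sum_Tz_{HT}-k_H$ is a slack form. Since $x(\delta(H))\equiv2|H|-2x(E(H))$ and $k_H$ is odd, the closure satisfies

$$x(\delta(H))-k_H-1\ge-2\sum_Tz_{HT}.$$

The handles are disjoint, so (6.2) also gives $2\sum_Hz_{HT}\le2\varepsilon(T)=x(\delta(T))-2$ for each tooth $T$. Summing the displayed inequality over the handles therefore yields (2.3). ∎

## 7. Small combs simulate all $\{0,\frac12\}$-cuts

Call a comb *small* if each of its teeth has at most four nodes. It is known that arbitrary 0/1 polytopes occur in faces of travelling salesman polytopes (Billera and Sarangarajan 1996). What we need here is an embedding that also carries the cuts.

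Our construction uses a six-node ladder, a version of the exclusive-or device of Garey, Johnson and Tarjan (1976). Finet and Drouin-Touchette (2026) use the same ladder, and the first three rows of the table below occur in their Lemma 10.

**THEOREM 7.1.** *Given a 0/1 system $\Sigma$ in variables $y_1,\dots,y_N$, one can construct in polynomial time a complete graph, costs $c\in\{2,3,4\}^E$, an integer $\kappa$, and edges $e_1,\dots,e_N$ with the following properties, where $y(x)=(x_{e_1},\dots,x_{e_N})$.*

(a) *The map $y$ sends the tours of cost at most $\kappa$ onto the 0/1 solutions of $\Sigma$.*

(b) *If $x$ lies in the subtour polytope, satisfies all small comb inequalities, and has $c^{\mathrm T}x\le\kappa$, then $y(x)$ lies in the closure of $\Sigma$.*

PROOF. **1.** We first reduce to a system of equations with small nonnegative coefficients. Replace each equation of $\Sigma$ by two inequalities. Write each inequality other than a bound as $\sum a_j\lambda_j\le\beta$, where $a_j\ge0$ and $\lambda_j$ is $y_j$ or $1-y_j$. If some $\beta$ is negative, then $\Sigma$ is infeasible, and we replace it by the bounds and the equation $\sum y_j=N+1$.

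Otherwise write $a_j$ and $\beta$ with $L$ binary digits $a_{jl}$ and $\beta_l$, and replace the inequality by

$$\sum_ja_{jl}\lambda_j+\zeta_l+C_l=\beta_l+2C_{l+1}\qquad(0\le l<L).$$

Here the $\zeta_l$ are new variables, $C_0=C_L=0$, and each other carry $C_l$ is a sum of $N+1$ new variables. Every 0/1 solution of $\Sigma$ extends to these equations by binary addition. Adding the equations with weights $2^l$ shows that the old slack is a slack form of the new system. Hence the new closure projects into the old one.

Finally give each variable $y$ a complement $\bar y$, add the equation $y+\bar y=1$, and use it to remove negative coefficients. We may thus assume that $\Sigma$ consists of the bounds and equations $Dy=d$. Here $D$ has entries in $\{0,1,2\}$ and no zero column, and $d\ge0$ is polynomially bounded.

**2.** We construct a graph $G$. A *switch* has six nodes, three *rungs* $pq$, $uv$, $p'q'$, and four further edges $pu$, $uq'$, $qv$, $vp'$. Its *terminals* are $p,p',q,q'$, and its *squares* are $\{p,q,u,v\}$ and $\{u,v,p',q'\}$. A *link* is a single edge on two new nodes, both of which are terminals. The terminals are distributed among *cells*, which include a root cell and one cell for each row of $D$.

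Regard $D_{ij}$ as the number of occurrences of $y_j$ in row $i$. Number all occurrences of a given variable $1,\dots,\mu$. For this variable take switches $O_1,\dots,O_\mu$ and $R_0,\dots,R_\mu$, and cells $X_h,Y_h,Z_h$ for $1\le h\le\mu$. Place the terminals as follows, reading any undefined cell as the root.

| Switch | $p$ | $p'$ | $q$ | $q'$ |
|---|---|---|---|---|
| $O_h$ | cell of the row of occurrence $h$ | root | $X_h$ | $Z_h$ |
| $R_h$ | $X_h$ | $Y_h$ | $Y_{h+1}$ | $Z_{h+1}$ |

Join each $X_h$ and $Y_h$ to the root by one link, and each $Z_h$ by two links. Join the cell of row $i$ to the root by one link if $d_i$ is odd, and by two if $d_i$ is even.

Add one new node, called a *hub*, to each $X_h$ and $Y_h$. Add $\lfloor d_i/2\rfloor+1$ hubs to the cell of row $i$. In a cell with hubs, join every hub to every terminal. In the root and in the cells $Z_h$, join every two terminals. These are the *cell edges*. No rung or link has both ends in one cell, so $G$ is simple.

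Let $M$ be the set of rungs and links. On the complete graph with the $n$ nodes of $G$, give cost 2 to the edges of $M$, cost 3 to the other edges of $G$, and cost 4 to all remaining edges. Put $\kappa=3n-|M|$. A point $x$ of the subtour polytope has $c^{\mathrm T}x\le\kappa$ exactly when $x=1$ on $M$ and $x=0$ outside $G$.

**3.** Consider such a point $x$ and a switch. The degree equations at $u$ and $v$ show that the four edges other than the rungs have total value 2. The subtour elimination constraints of the squares give $x_{pu}+x_{qv}\le1$ and $x_{uq'}+x_{vp'}\le1$. Both are therefore tight, and for some *state* $\xi\in[0,1]$ we have

$$x_{qv}=x_{uq'}=\xi,\qquad x_{pu}=x_{vp'}=1-\xi.$$

The cell edges at a terminal thus have total value $\xi$ at $p$ and $p'$, value $1-\xi$ at $q$ and $q'$, and value 1 at an end of a link.

In a cell with hubs, these values sum to twice the number of hubs. Hence $X_h$ forces $O_h$ and $R_h$ to have the same state, and $Y_h$ does the same for $R_{h-1}$ and $R_h$. All switches of the $j$th variable therefore have a common state $y_j$. We let $e_j$ be the edge $qv$ of its switch $R_0$. The row cells give $Dy=d$. In particular, a tour of cost at most $\kappa$ gives a 0/1 solution.

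Conversely, let $y$ be a 0/1 solution. Cover each switch by the path $[p,q,v,u,q',p']$ if its variable is 1, and by $[q,p,u,v,p',q']$ if it is 0. These paths and the links form a connected multigraph on the cells. A cell with hubs has degree twice its number of hubs, and each $Z_h$ has degree 2 or 4. Hence the root also has even degree. Follow an Euler tour, passing through a cell by a fresh hub if the cell has hubs, and by a single cell edge otherwise. This gives a tour of cost $\kappa$ and proves (a).

**4.** For (b), consider a cut with multipliers 0 and 1. It uses a set $R$ of rows, the lower bounds of the variables in a set $J_0$, and the upper bounds of those in a set $J_1$. On solutions of $Dy=d$ it reads

$$\ell(y)=\sum_{j\in J_0}y_j+\sum_{j\in J_1}(1-y_j)\ge1.\tag{7.2}$$

We may assume that $J_0\cap J_1=\emptyset$, since otherwise (7.2) is obvious. Then $J_0\cup J_1$ consists of the variables that occur an odd number of times in the rows of $R$, and $\sum_{i\in R}d_i+|J_1|$ is odd.

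We build a handle $H$ from whole cells and some of the nodes $u,v$. First select the cells of the rows in $R$. For each variable, let $r_h=1$ if occurrence $h$ lies in a row of $R$, and $r_h=0$ otherwise. Put $\pi_0=0$ and $\pi_h=(r_1+\dots+r_h)\bmod2$. Select $X_h$, $Y_h$ or $Z_h$ when $(\pi_{h-1},r_h)$ equals $(0,1)$, $(1,0)$ or $(1,1)$, respectively.

The switches $O_h$ with $r_h=1$ and the switches $R_h$ with $h<\mu$ and $\pi_h=1$ then have exactly two selected terminals, one of $p,p'$ and one of $q,q'$. For $j\in J_0\cup J_1$, the switch $R_\mu$ has exactly one selected terminal, $p$ or $p'$. No other switch has a selected terminal. Complete $H$ and choose teeth according to the following table.

| Selected terminals | Added to $H$ | Teeth | Value of $\delta(H)$ within the switch |
|---|---|---|---|
| none | nothing | none | $0$ |
| $p,q$ (or $p',q'$) | nothing | the square containing them | $1$ |
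| $p,q'$ (or $p',q$) | $u$ (or $v$) | the three rungs | $3$ |
| $p$ (or $p'$), $j\in J_1$ | nothing | the rung containing it | $1+(1-y_j)$ |
| $p$ (or $p'$), $j\in J_0$ | $u$ (or $v$) | that rung and $uv$ | $2+y_j$ |

In addition, take every link of a selected cell as a tooth. Let $k$ be the total number of teeth. The teeth are pairwise disjoint, each meets both $H$ and its complement, and each satisfies $x(\delta(T))=2$. Moreover $x(\delta(H))=k+\ell(y)$.

We claim that $k$ is odd. Fix a variable and count modulo 2. Its links contribute $\pi_1+\dots+\pi_\mu$. Its switches $R_h$ with $h<\mu$ contribute $\pi_1+\dots+\pi_{\mu-1}$, and its switches $O_h$ contribute $\pi_\mu$. These contributions cancel. The switches $R_\mu$ of all variables contribute $|J_1|$, and the links of the row cells contribute $\sum_{i\in R}d_i$. This proves the claim.

If $k\ge3$, we have a small comb, and its inequality gives $x(\delta(H))\ge k+1$. If $k=1$, the same bound follows from (2.1). In both cases (7.2) holds. ∎

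**THEOREM 7.3.** *If one of the following tasks has a polynomial algorithm, then all three do.*

(a) *Given integer costs, compute a number between the clique tree bound and the length of a shortest tour.*

(b) *Given costs in $\{2,3,4\}$, compute a number between the bound given by the subtour polytope with all small comb inequalities and the length of a shortest tour.*

(c) *Given a 0/1 system, output a true statement from the pair "it has no 0/1 solution" and "its closure is nonempty".*

PROOF. A solution of (a) is a solution of (b).

To solve (c) by means of (b), apply (b) to the costs of Theorem 7.1. If the number obtained exceeds $\kappa$, there is no 0/1 solution. Otherwise the closure is nonempty.

To solve (a) by means of (c), add the inequality $c^{\mathrm T}x\le\kappa$ to $\Sigma_n$, for an integer $\kappa$. By Theorem 6.1, the first answer shows that every tour costs at least $\kappa+1$. The second shows that the clique tree bound is at most $\kappa$. Only the first answer is true for $\kappa<-n\|c\|_\infty$, and only the second for $\kappa\ge n\|c\|_\infty$. Binary search therefore finds a $\kappa$ with the first answer at $\kappa-1$ and the second at $\kappa$. This $\kappa$ solves (a). ∎

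## 8. Concluding remarks

Theorem 4.2 describes the clique tree polytope without reference to handles, teeth or parity. A point satisfying $x\ge0$ and the degree equations belongs to it if and only if, for every tree-like family, some convex combination of tours has cut values no larger than those of $x$ on that family.

Theorem 7.3 shows that, for the purpose of matching the clique tree bound, neither many handles nor large teeth add any difficulty beyond a polynomial factor. If the teeth in task (b) are limited to three nodes, that task can be solved with the algorithm of Fleischer, Letchford and Lodi (2006).

Two questions are left open. One is to find the inequalities that take the place of clique trees when the intersections of members may be nested, as in the chordal example of Remark 5.5. The other is to determine the worst ratio between the shortest tour length and the clique tree bound for general metric costs.
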